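\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[2]{\medskip\noindent\textbf{#1} (#2)}
\newcommand{\pf}{\medskip\noindent\textbf{\textit{Proof:}} }
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Iteration Complexity of Asynchronous Federated Distributionally Robust Optimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ASPIRE-EASE, introduced by Jiao, Yang and Song, is a single-loop asynchronous method for federated distributionally robust optimization with non-convex losses. Its main guarantee is that the squared stationarity gap falls below $\varepsilon$ within $\cO(\varepsilon^{-3})$ iterations. We give a short, self-contained proof of this theorem for the same algorithm, step-sizes and stationarity measure. The proof uses no potential function and no inner maximizer. It treats each dual block as a contraction running on its own clock, and deduces from one quadratic inequality that the primal increments have bounded $\ell^2$ norm over a long window of iterations. Stale gradients contribute only a lower-order term. The argument also shows that the original assumption on the increments of the master can be deleted whenever the step-size parameter $\gamma$ is at least $\max\{2,\tau/3\}$, where $\tau$ bounds the delay.
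\end{abstract}

\begin{IEEEkeywords}
Distributionally Robust Optimization, Federated Learning, Asynchronous Algorithms, Iteration Complexity, Small-Gain Argument
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning trains one model on data that remain with $N$ separate workers. When the workers hold different kinds of data, a model with a small average loss may still serve some of them badly. Distributionally robust optimization (DRO) responds by minimizing the worst mixture of the local losses $f_1,\dots,f_N$ \cite{mohri}. With local models $w_j$ and a consensus variable $z$, the problem is
\begin{equation}\label{eq:dro}
\min_{z,\{w_j\}}\ \max_{\mathbf p\in\mathcal P}\ \sum\nolimits_j p_jf_j(w_j)
\qquad\text{s.t.}\quad w_j=z,\quad j=1,\dots,N,
\end{equation}
where $\mathcal P$ is a set of probability vectors. Jiao, Yang and Song \cite{jys,jysconf} proposed the asynchronous algorithm ASPIRE-EASE for Eq.~\eqref{eq:dro}. Their main result \cite[Theorem~1]{jys} bounds its iteration complexity by $\cO(\varepsilon^{-3})$ for non-convex $f_j$.

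\textbf{Motivation:} A proof of this result has to handle three effects. First, dual ascent can undo the progress of primal descent. Second, the dual regularization and the step-sizes change with time. Third, workers use stale gradients and update their multipliers at irregular times. The original proof carries all three through one-step estimates, and the constants of the theorem are reached in Eqs.~(95) and (96) of its supplementary material. We instead estimate norms of whole sequences over the window $2n\le t<4n$. On this window the parameters vary by a factor of at most $2^{1/3}$, and a delay is just a shift of the index.

\textbf{Contributions.}
\begin{enumerate}
\item We prove the iteration complexity theorem of \cite{jys} from the descent lemma and the elementary properties of projections. No lemma of \cite{jys,jysconf} is used.
\item We show that the assumption made in \cite{jys} on the master's increments is unnecessary under an explicit condition on the parameters.
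\item We make explicit how the bound depends on the step-size of the workers, and show by an example that some such dependence is necessary.
\end{enumerate}

\section{Preliminaries}

\subsection{Analyses of Gradient Descent Ascent}

The closest earlier analyses are those of Lu et al.\ \cite{lu} and Xu et al.\ \cite{xu}, whose scheme \cite{jys,jysconf} adapt to asynchronous updates. They build a potential function by adding weighted correction terms to the objective. Another approach follows the distance from the dual iterate to the inner maximizer \cite{lin}. Tapia-Riera, Castera and Papadakis \cite{tapia} recently shortened it for strongly concave problems with an unconstrained primal variable. Li et al.\ \cite{li} treat dual regularization with a Lyapunov function built from the value function. The results of \cite{lin,tapia,li} concern synchronous updates, and we know of no earlier simplification of the asynchronous theorem.

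Several ingredients of our proof are borrowed. The contraction of successive dual increments, and the reuse of the optimality condition of the preceding projection, appear in \cite[Lemmas~3.2 and~3.3]{xu}. Closing a loop of inequalities between sequence norms is the small-gain method \cite{zames}, used for distributed optimization in \cite{nos}. Bounding a stale gradient by recent increments is classical \cite{bt}. What we add is a way to combine them that needs neither a potential nor an inner maximizer, together with the sampling estimate in Lemma~2.

\subsection{Cutting Plane Formulation}

In \cite{jys}, the set $\mathcal P$ is replaced by a finite set $\mathbf A$ of cutting planes. Plane $l$ has probability weights $p_{l,j}$, written $\overline p+a_{l,j}$ there. With an epigraph variable $h$, put
\[
x=(w_1,\dots,w_N,z,h),\qquad y=(y_0,\dots,y_N)=(\lambda,\phi_1,\dots,\phi_N),\qquad u=(x,y).
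\]
The augmented Lagrangian is
\begin{equation}\label{eq:lag}
L_p(x,y)=h+\frac{\kappa_1}{2}\sum_{j=1}^N\|z-w_j\|^2+\sum_{i=0}^N\ip{y_i}{g_i(x)},
\end{equation}
where $g_0(x)=\big(\sum_jp_{l,j}f_j(w_j)-h\big)_{l\in\mathbf A}$ and $g_j(x)=z-w_j$ for $j\ge1$. The block $i=0$ is omitted if $\mathbf A$ is empty. The variables range over the box $\mathcal U$ given by
\[
\|w_j\|_\infty,\|z\|_\infty\le\alpha_1,\qquad 0\le h\le\alpha_2,\qquad 0\le\lambda_l\le\alpha_3,\qquad \|\phi_j\|_\infty\le\alpha_4 ,
\]
with positive $\alpha_1,\dots,\alpha_4$. We write $\Pi$ for the projection of a block onto its own box. It is nonexpansive, and
\begin{equation}\label{eq:proj}
\ip{v-\Pi v}{\xi-\Pi v}\le0\qquad\text{for every feasible }\xi .
\end{equation}

\section{The ASPIRE-EASE Algorithm}

Iteration $t$ maps $u^t$ to $u^{t+1}$ using a set $\mathbf Q^{t+1}$ of at least $S$ active workers. Each worker is active at least once in any $\tau$ consecutive iterations. Thus the iterate $u^{\tilde t_j}$ last seen by worker $j$ satisfies $t-\tau\le\tilde t_j\le t$. The multipliers $\lambda$ and $\phi_j$ have step-sizes $\rho_1$ and $\rho_2$, and regularization weights
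\[
c_1^t=\theta_t/\rho_1,\qquad c_2^t=\theta_t/\rho_2,\qquad\text{where }\theta_t=(t+1)^{-1/6}.
\]
We set $r_0=\rho_1$ and $r_j=\rho_2$ for $j\ge1$. The primal step-size is
\begin{equation}\label{eq:eta}
\eta^t=\frac{2}{L+\rho_1|\mathbf A^t|L^2+\rho_2NL^2+8\gamma L^2\Big(\dfrac{|\mathbf A^t|}{\rho_1(c_1^t)^2}+\dfrac{N}{\rho_2(c_2^t)^2}\Big)} .
\end{equation}
Let $\ue$ be the same expression with $|\mathbf A^t|,c_1^t,c_2^t$ replaced by the constants $M,\underline c_1,\underline c_2$ of Settings~1 and~2 below.

While $t<T_1$, the routine EASE adds and removes planes of $\mathbf A^t$, and the workers use the step-size $\eta^t$. Afterwards $\mathbf A^t=\mathbf A$ is fixed and the workers use $\ue$. We need the updates only for $t\ge T_1+\tau$, when they are as follows.

\textbf{1)} Each worker $j\in\mathbf Q^{t+1}$ computes
\[
w_j^{t+1}=\Pi\big(w_j^t-\ue\,\nabla_{w_j}L_p(u^{\tilde t_j})\big).
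\]

\textbf{2)} The master computes
\[
z^{t+1}=\Pi\big(z^t-\eta^t\nabla_zL_p(w^{t+1},z^t,h^t,y^t)\big),\qquad
h^{t+1}=\Pi\big(h^t-\eta^t\nabla_hL_p(w^{t+1},z^{t+1},h^t,y^t)\big).
\]

\textbf{3)} The multipliers with $i\in\{0\}\cup\mathbf Q^{t+1}$ take a regularized ascent step, which by Eq.~\eqref{eq:lag} is
\begin{equation}\label{eq:dual}
y_i^{t+1}=\Pi\big((1-\theta_t)y_i^t+r_ig_i(x^{t+1})\big).
\end{equation}
The variables of inactive workers do not change.

\section{Convergence Analysis}

The definitions, assumptions and settings are those of \cite{jys}.

\head{Definition 1}{Stationarity gap} The vector $\nabla G^t$ has the components
\[
\frac1\alpha\Big(x_b^t-\Pi\big(x_b^t-\alpha\nabla_{x_b}L_p(u^t)\big)\Big)
\qquad\text{and}\qquad
\frac1{r_i}\Big(y_i^t-\Pi\big(y_i^t+r_ig_i(x^t)\big)\Big).
\]
Here $x_b$ runs over $w_1,\dots,w_N,z,h$, and $\alpha$ is the step-size of that block at time $t$.

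\head{Definition 2}{$\varepsilon$-stationary point} The iterate $u^t$ is $\varepsilon$-stationary if $\|\nabla G^t\|^2\le\varepsilon$. The first such $t$ is denoted by $T(\varepsilon)$.

\head{Assumption 1}{Smoothness} $\nabla L_p$ is $L$-Lipschitz on $\mathcal U$.

\smallskip
Since $\nabla_{\phi_j}L_p=z-w_j$, this forces $L^2\ge2$.

\head{Assumption 2}{Boundedness} There are $\vartheta,k_1>0$ such that, for $t<T(\varepsilon)$ and $1\le k\le\tau$,
\begin{gather*}
\|z^{t+1}-z^t\|^2+|h^{t+1}-h^t|^2+\|\lambda^{t+1}-\lambda^t\|^2\ge\vartheta,\\
\max\big\{\|z^t-z^{t-k}\|^2,\ |h^t-h^{t-k}|^2,\ \|\lambda^t-\lambda^{t-k}\|^2\big\}\le\tau k_1\vartheta .
\end{gather*}

\head{Setting 1}{Number of planes} $|\mathbf A^t|\le M$ for all $t$.

\head{Setting 2}{Floors} $c_1^t\ge\underline c_1>0$ and $c_2^t\ge\underline c_2>0$ during the run, that is, for $t<T(\varepsilon)$. (The weights tend to zero, so this cannot be required for all $t$.)

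\medskip
Let $|\lambda_l|\le\sigma_1$ and $\|\phi_j\|\le\sigma_2$ on $\mathcal U$, and put $R=M\sigma_1^2/\rho_1^2+N\sigma_2^2/\rho_2^2$. Let $B$ bound $\sigma_1$, $\sigma_2$, $\|u\|$ and $\|\nabla L_p(u)\|$ on $\mathcal U$. By compactness, one $B$ serves for every choice of at most $M$ planes. From now on, a \emph{constant}, including one implied by $\cO(\cdot)$, depends only on $N,M,L,\tau,\gamma,\rho_1,\rho_2$ and $B$.

\head{Theorem 1}{Iteration complexity} Let Assumption~1 and Settings~1 and~2 hold, let $\gamma\ge2$, and suppose that \emph{either}
\begin{enumerate}
\item[(a)] Assumption~2 holds, and
\[
\rho_1,\rho_2\le\frac2L,\qquad \rho_1<\frac1{15\tau k_1NL^2},\qquad
\gamma\ge2+\frac{3\tau k_1N-\rho_2(N-S)}{8(\rho_1+N\rho_2)};
\]
\item[(b)] \emph{or} $3\gamma L^2\ge2\tau$.
\end{enumerate}
There is a constant $C$ such that, with $d=C/\ue$ and for every $\varepsilon>0$,
\begin{equation}\label{eq:main}
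T(\varepsilon)\le5n,\qquad n=\Big\lceil\max\big\{(4R/\varepsilon)^3,\ (d/\varepsilon)^{3/2},\ T_1+\tau\big\}\Big\rceil .
\end{equation}
In particular,
\begin{equation}\label{eq:orig}
T(\varepsilon)\le10\max\Big\{\Big(\frac{4M\sigma_1^2}{\rho_1^2}+\frac{4N\sigma_2^2}{\rho_2^2}\Big)^3\frac1{\varepsilon^3},\ \Big(\frac d\varepsilon+(T_1+\tau)^{1/3}\Big)^3\Big\}.
\end{equation}
Setting~2, and Assumption~2 in case (a), are needed only for $t<\min\{T(\varepsilon),5n\}$.

\pf See Appendix~A.

\medskip
\noindent\textbf{Outline of the proof.} Let $X$ be the $\ell^2$ norm of the primal increments over the window, let $\theta$ be the least $\theta_t$ in it, and put
\[
K=\gamma L^2(|\mathbf A|\rho_1+N\rho_2).
\]
Up to lower-order terms, the dual steps raise $L_p$ by at most $3KX^2/\theta^2$ (Lemmas~1 and~2), while the primal steps lower it by at least $3.1KX^2/\theta^2$. Since $L_p$ is bounded, $X$ is bounded (Lemma~3). The gap is controlled by nearby increments, so it is small somewhere in the window.

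\medskip
\noindent\textbf{Discussion.} Case (a) with Eq.~\eqref{eq:orig} is \cite[Theorem~1]{jys}. The single coefficient $d$ takes the place of the product of auxiliary constants that multiplies $1/\varepsilon$ there. Our condition on $\gamma$ follows from the one in \cite{jys} on substituting $c_i^0=1/\rho_i$. That paper also asks for $\rho_i\le2/(L+2c_i^0)$, which reads $L\rho_i+2\le2$ and cannot be met as printed. We take no advantage of this. Case (a) keeps only the consequence $\rho_i\le2/L$, and Appendix~B gives instances that satisfy all of its hypotheses.

Case (b) makes no assumption on the iterates, and it holds for every $\gamma\ge\max\{2,\tau/3\}$. In both cases the bound is independent of $\vartheta$ and $S$.

The floors are treated as fixed in \cite{jys}, and they enter $d$ through $\ue$. Appendix~B shows that this dependence cannot be removed. The rate $\varepsilon^{-3}$ nevertheless survives when the floors shrink with $\varepsilon$. Take $\underline c_i=c_i^H$ with $H=\lceil C'(\varepsilon^{-3}+T_1+1)\rceil$. Then $1/\ue=\cO(H^{1/3})$, so
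\[
5n=\cO\big(\varepsilon^{-3}+(H\varepsilon^{-3})^{1/2}+T_1+1\big),
\]
which is at most $H$ for a large enough constant $C'$. Setting~2 then holds automatically for $t<5n$, and Theorem~1 gives $T(\varepsilon)=\cO(\varepsilon^{-3}+T_1+1)$. Table~\ref{tab:cmp} compares the methods of proof.

\begin{table}[t]
\centering
\caption{Methods of proof in related work.}\label{tab:cmp}
\begin{tabular}{l|l|c}
\toprule
Work & Quantity followed & Asynchronous\\ \midrule
\cite{lu,xu} & Potential with correction terms & \\
\cite{lin,tapia} & Value function and distance to the inner maximizer & \\
\cite{li} & Lyapunov function built from the value function & \\
\cite{jys,jysconf} & Potential with correction terms & \checkmark\\
This work & $\ell^2$ norm of the increments & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Future Work}

We have not optimized $C$, nor compared it numerically with the constants in the supplementary material of \cite{jys}. As in that paper, gradients are exact, and stationarity refers to the cutting plane Lagrangian rather than to Eq.~\eqref{eq:dro} itself. We leave open whether Assumption~2 can also be deleted when $2\tau>3\gamma L^2$.

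\section{Conclusion}

The iteration complexity of ASPIRE-EASE follows from comparing primal descent with dual ascent over one window of iterations. Stale gradients do not affect the leading terms of this comparison. Asynchrony enters them only through the distance that $z$ travels between two updates of a worker, and this is the only place where Assumption~2 is used.

\appendices
\section{Proof of Theorem 1}

Throughout, $n\ge T_1+\tau$ is an integer with $T(\varepsilon)>5n$. Put
\[
I=\{2n,\dots,4n-1\},\qquad \theta=(4n)^{-1/6},\qquad\text{so that }\ \theta\le\theta_t\le2^{1/6}\theta\ \text{ on }I.
\]
Every index within $\tau$ of $I$ lies in $[n,5n)$. There the iterates are feasible, the updates of Section~III apply, and the hypotheses of the theorem hold.

For a sequence $(a^t)$, write $\Delta a^t=a^{t+1}-a^t$ and $\|a\|_I=(\sum_{t\in I}\|a^t\|^2)^{1/2}$. If the terms are $\cO(1)$, then shifting the index by at most $\tau$ changes $\|a\|_I$ by $\cO(1)$. Let $X=\|\Delta x\|_I$. For a dual block $i$, let $t_0<\dots<t_q$ be the iterations in $I$ that update it, and define
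\[
D_i^2=\sum_{k=1}^q\big\|g_i(x^{t_k+1})-g_i(x^{t_{k-1}+1})\big\|^2,\qquad V_i=\frac{r_iD_i+3B}{\theta}.
\]

\head{Lemma 1}{Dual ascent} For each $i$,
\[
\|\Delta y_i\|_I\le V_i\qquad\text{and}\qquad \sum_{t\in I}\ip{g_i(x^{t+1})}{\Delta y_i^t}\le\frac{V_i^2}{r_i}+\cO(1).
\]

\pf Let $\xi_0,\dots,\xi_{q+1}$ be the successive values of $y_i$, and put $\beta_k=\theta_{t_k}$ and $b_k=r_ig_i(x^{t_k+1})$. By Eq.~\eqref{eq:dual}, $\xi_{k+1}=\Pi v_k$ with $v_k=(1-\beta_k)\xi_k+b_k$. Set $a_0=2B$, and $a_k=\|v_k-v_{k-1}\|$ for $1\le k\le q$. Then $\|\xi_{k+1}-\xi_k\|\le a_k$ for all $k$. The identity
\begin{equation}\label{eq:diff}
v_k-v_{k-1}=(1-\beta_k)(\xi_k-\xi_{k-1})+(b_k-b_{k-1})+(\beta_{k-1}-\beta_k)\xi_{k-1}
\end{equation}
gives
\[
a_k\le(1-\theta)a_{k-1}+\|b_k-b_{k-1}\|+(\beta_{k-1}-\beta_k)B .
\]
The last terms are nonnegative and sum to at most $B$. By the triangle inequality, the vector $a=(a_0,\dots,a_q)$ satisfies $\|a\|\le2B+(1-\theta)\|a\|+r_iD_i+B$. Hence $\|a\|\le V_i$, which proves the first claim.

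For $k\ge1$, write $b_k=(v_k-v_{k-1})+(v_{k-1}-\xi_k)+\beta_k\xi_k$ and take the inner product with $\xi_{k+1}-\xi_k$. The middle term is nonpositive by Eq.~\eqref{eq:proj}, so
\[
\ip{b_k}{\xi_{k+1}-\xi_k}\le a_k^2+\frac{\beta_k}2\big(\|\xi_{k+1}\|^2-\|\xi_k\|^2\big).
\]
Since $\beta_k\le1$ is decreasing, summation by parts bounds the sum of the last terms by $B^2/2$. The inner product for $k=0$ is $\cO(1)$. Summing and dividing by $r_i$ proves the second claim. \eop

\head{Lemma 2}{Sampling} For each $i$, $\ D_i^2\le3\gamma L^2X^2+\cO(X)$.

\pf The block $\lambda$ is updated at every iteration and $g_0=\nabla_\lambda L_p$ is $L$-Lipschitz, so $D_0\le LX$. For $j\ge1$, the $k$th difference in $D_j$ is the sum of $\Delta z^t-\Delta w_j^t$ over $t_{k-1}<t\le t_k$. These ranges are disjoint and have at most $\tau$ elements. Cauchy--Schwarz gives $D_j^2\le2\tau X^2$, which settles case (b).

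It remains to treat case (a) when $2\tau>3\gamma L^2$. Put $m=\tau k_1$. From $\rho_1,\rho_2\le2/L\le\sqrt2$ we get $\rho_1+N\rho_2\le3N$, and so $\gamma\ge(15+m)/8$. Therefore
\begin{equation}\label{eq:gamma}
2\tau>3\gamma L^2\ge\tfrac34(15+m)\ge5\sqrt m+2,
\end{equation}
and $\ell=\lceil2\sqrt m\,\rceil$ is at most $\tau$.

We first bound $\vartheta$ in terms of $X$. Let
\[
e^s=\rho_1\big(g_0(x^{s+1})-g_0(x^s)\big)+(\theta_{s-1}-\theta_s)\lambda^{s-1},
\qquad\text{so that }\ \|e\|_I\le\rho_1LX+B .
\]
Projection onto an interval is monotone and nonexpansive. By Eq.~\eqref{eq:diff}, each coordinate therefore satisfies $(\Delta\lambda_l^s)_+\le(\Delta\lambda_l^{s-1})_++|e_l^s|$. Fix $t\in I$ and let $\nu_l=\sum_{s=t-\ell+2}^t|e_l^s|$. If $\Delta\lambda_l^t>\nu_l$, then each of the $\ell$ increments $\Delta\lambda_l^{t-\ell+1},\dots,\Delta\lambda_l^t$ is at least $\Delta\lambda_l^t-\nu_l$. The same holds with signs reversed, so in all cases
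\[
|\Delta\lambda_l^t|\le|\lambda_l^{t+1}-\lambda_l^{t+1-\ell}|/\ell+\nu_l .
\]
Take norms over $l$ and apply both parts of Assumption~2. Since $\sqrt{m\vartheta}/\ell\le\sqrt\vartheta/2$,
\[
\sqrt\vartheta\le\|\Delta x^t\|+\|\Delta\lambda^t\|\le\|\Delta x^t\|+\frac{\sqrt\vartheta}2+\sum_{s=t-\ell+2}^t\|e^s\| .
\]
Here $\ell-1\le(\ell-1)^2\le4m$, so $(\ell-1)\rho_1L\le4/(15NL)\le1/4$. Taking $\|\cdot\|_I$ now yields
\begin{equation}\label{eq:vartheta}
\sqrt{|I|\vartheta}\le2X+2(\ell-1)\rho_1LX+\cO(1)\le\tfrac52X+\cO(1).
\end{equation}

In each range $t_{k-1}<t\le t_k$, the block $w_j$ moves at most once. The displacement of $z$ is at most $\sqrt{m\vartheta}$, and also at most the sum of the $\|\Delta z^t\|$ over the range. Bounding its square by the product of these two bounds gives
\[
D_j^2\le2X^2+2\sqrt{m\vartheta}\sum_{t\in I}\|\Delta z^t\|\le2X^2+2\sqrt{m|I|\vartheta}\,X\le(2+5\sqrt m)X^2+\cO(X).
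\]
The last step uses Eq.~\eqref{eq:vartheta} and $\sqrt m\le\tau$. Eq.~\eqref{eq:gamma} completes the proof. \eop

\medskip
Next define
\[
E_t=\frac{\|\Delta w^t\|^2}{\ue}+\frac{\|\Delta z^t\|^2+|\Delta h^t|^2}{\eta^t},\qquad
E=\sum_{t\in I}E_t,\qquad
\delta_t=\sum_{|s-t|\le\tau}\|\Delta u^s\| .
\]

\head{Lemma 3}{Closing the loop} There is a constant $n_0$ such that, if $n\ge n_0$, then $E$ and $\|\delta\|_I^2$ are $\cO(\theta^{-2})$.

\pf By Lemmas~1 and~2, $\|\delta\|_I=\cO(X+\|\Delta y\|_I+1)=\cO((X+1)/\theta)$.

By Eq.~\eqref{eq:proj}, a step $\xi^+=\Pi(\xi-\alpha g)$ from a feasible $\xi$ satisfies $\ip g{\xi^+-\xi}\le-\|\xi^+-\xi\|^2/\alpha$. Every primal gradient used in iteration $t$ is evaluated within distance $\delta_t$ of $u^t$. The descent lemma therefore gives
\[
L_p(x^{t+1},y^t)-L_p(u^t)\le\ip{\nabla_xL_p(u^t)}{\Delta x^t}+\frac L2\|\Delta x^t\|^2\le-E_t+\cO(\delta_t\|\Delta x^t\|).
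\]
Since $L_p$ is affine in $y$,
\[
L_p(u^{t+1})-L_p(x^{t+1},y^t)=\sum\nolimits_i\ip{g_i(x^{t+1})}{\Delta y_i^t}.
\]
Add these two relations and sum over $I$. The left side telescopes, and $L_p$ varies by at most $2B^2$ on $\mathcal U$. Lemma~1 and Cauchy--Schwarz give
\[
E\le\sum\nolimits_iV_i^2/r_i+\cO(X\|\delta\|_I+1).
\]
By Lemma~2 and $\gamma L^2\sum_ir_i\le K$, it follows that
\begin{equation}\label{eq:upper}
\theta^2E\le3KX^2+\cO(\theta X^2+X+1).
\end{equation}
On the other hand, Settings~1 and~2 and Eq.~\eqref{eq:eta} give $1/\ue\ge1/\eta^t\ge4K/\theta_t^2$ on $I$. Hence
\[
\theta^2E\ge4\cdot2^{-1/3}KX^2\ge3.1KX^2 .
\]
As $K\ge4\rho_2$, the two estimates imply $X^2=\cO(\theta X^2+X+1)$. Once $n$ exceeds a constant, the term $\theta X^2$ is absorbed on the left, and so $X=\cO(1)$. Substituting this into Eq.~\eqref{eq:upper} and into the bound on $\|\delta\|_I$ proves the lemma. \eop

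\medskip
\noindent\textbf{\textit{Proof of Theorem 1:}} If $\varepsilon\ge B^2$, then $T(\varepsilon)\le T_1+\tau$, because $\|\nabla G^t\|\le\|\nabla L_p(u^t)\|$ at a feasible iterate. So let $\varepsilon<B^2$, take $n$ from Eq.~\eqref{eq:main}, and suppose that $T(\varepsilon)>5n$. Since $\ue\le2/L$, a large enough constant $C$ ensures $n\ge n_0$.

Fix $t$ with $2n\le t<3n$, and fix a block. Let $s\in[t,t+\tau)$ be the first iteration from $t$ on that updates this block; for $z,h,\lambda$ we have $s=t$. That update and the block's component of $\nabla G^t$ start from the same value and use the same step-size. Their gradients are evaluated at points at most $\delta_t$ apart. For a dual block, the update also contains the regularization gradient, of norm at most $\theta_t\|y_i^t\|/r_i$. Nonexpansiveness of $\Pi$ thus bounds the norm of the component by
\[
\frac{\|\Delta x_b^s\|}{\alpha}+L\delta_t\quad\text{(primal)},\qquad\qquad
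\frac{\delta_t+\theta_t\|y_i^t\|}{r_i}+L\delta_t\quad\text{(dual)}.
\]
Combining the blocks and using $\alpha\ge\ue$, we obtain
\[
\sqrt\varepsilon<\|\nabla G^t\|\le\theta_t\sqrt R+\Big(\frac1{\ue}\sum_{s=t}^{t+\tau-1}E_s\Big)^{1/2}+\cO(\delta_t).
\]
The first term on the right is at most $\sqrt\varepsilon/2$, because $t\ge(4R/\varepsilon)^3$. Subtract it, square, and sum over the $n$ values of $t$. All the indices $s$ lie in $I$, so Lemma~3 gives
\[
n\varepsilon=\cO\big(E/\ue+\|\delta\|_I^2\big)=\cO\big(n^{1/3}/\ue\big).
\]
Thus $n^{2/3}\ue\,\varepsilon\le C_0$ for a constant $C_0$ that does not depend on $C$. But $n^{2/3}\ue\,\varepsilon\ge C$ by the choice of $n$. Taking $C>C_0$ gives a contradiction and proves Eq.~\eqref{eq:main}. Eq.~\eqref{eq:orig} follows from $(d/\varepsilon)^{1/2}\le d/\varepsilon+1$ and $T_1+\tau\ge1$. \eop

\section{Dependence on the Worker Step-Size}

This appendix is not needed for Theorem~1. It shows that, even in case (a), Eq.~\eqref{eq:orig} cannot hold with $d$ independent of both $\vartheta$ and the floors.

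Take scalar models, $N=S=2$, $\tau=k_1=M=1$, $T_1=0$, and one plane with weights $(\frac12,\frac12)$. Let
\[
\kappa_1=\alpha_1=\alpha_2=\alpha_3=1,\quad \alpha_4=\tfrac1{20},\quad L=10,\quad \rho_1=10^{-4},\quad \rho_2=\tfrac15,\quad \gamma=4 .
\]
These values satisfy the inequalities in (a). Choose $\underline c_i=c_i^H$ with $H$ large, so that $1/\ue=\Theta(H^{1/3})$.

Put $\omega_t=(1-\ue)^t-\frac1{20}$ for the finitely many $t$ with $(1-\ue)^t\ge\frac12$. Choose a smooth even function $\psi$ with $\psi'(\omega_t)=0$ and $\rho_1\psi(\omega_{t+1})=1+t\theta_t$ at these points. Let $f_1=f_2=\mu\psi$. Here $\mu>0$ is so small that $|f_j|,|f_j'|,|f_j''|\le\frac12$ on $[-1,1]$ and $\mu t<1$ for these $t$. Then Assumption~1 holds, and $B$ can be chosen independently of $H$. Substitution into the updates shows that, for these $t$,
\[
w_1^t=-w_2^t=\omega_t,\qquad \phi_1^t=-\phi_2^t=-\tfrac1{20},\qquad z^t=h^t=0,\qquad \lambda^t=\mu t
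\]
is a trajectory of the algorithm. It satisfies Assumption~2 with $\vartheta=\mu^2$, and
\[
2(1-\ue)^{2t}\le\|\nabla G^t\|^2\le2(1-\ue)^{2t}+\tfrac14 .
\]
Hence $T(1)$ falls within this range of $t$, and $T(1)=\Theta(1/\ue)$. For large $H$ this is less than $H$, so Setting~2 holds as well. As $H\to\infty$, $T(1)$ is unbounded, while $R$, $T_1$ and the parameters on which a constant may depend stay fixed.

\end{document}
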